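# On the local minimizers of the natural merit function for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when all local minimizers of the natural merit function are global, even if some of its stationary points are not. For linear complementarity problems whose matrix has nonzero principal minors, this holds for every right-hand side if and only if the matrix is a Lipschitzian $Q_0$-matrix. With no assumption on the minors, we characterize the matrices that have this property and keep it under small perturbations. We also give a sufficient condition for nonlinear maps with concave components, which covers nonmonotone discrete obstacle problems below the second eigenvalue.

**Keywords** Complementarity problems · Merit functions · Local minimizers · Lipschitzian matrices

**Mathematics Subject Classification** 90C33 · 90C26 · 15B48

## 1 Introduction

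Let $G$ be a map into $\mathbb R^n$ of class $C^2$ on an open set containing $\mathbb R^n_+$, and let $\Omega=\mathbb R^n_+\times\mathbb R^n_+$. We consider the problem of finding $z=(x,w)\in\Omega$ such that
$$w=G(x),\qquad x^\top w=0. \tag{1}$$
The problem is *feasible* if $w=G(x)$ for some $z\in\Omega$. When $G(x)=Mx+q$, it is the Linear Complementarity Problem (LCP). The natural merit function, to be minimized over $\Omega$, is
$$f(z)=\|F(z)\|^2,\qquad F(z)=\big((w-G(x))^\top,x_1w_1,\dots,x_nw_n\big)^\top. \tag{2}$$

Andreani, Júdice, Martínez and Patrício [2] proved that $F'$ is singular at every stationary point that is not a solution. They also proved that, for monotone affine problems, a stationary point either is a solution or certifies infeasibility. Related first-order results, for this and other reformulations, are in [4–6,8]. They rest on monotonicity, on hypotheses of $P_0$ type, or on a regularity condition at the point in question.

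A stationary point from which $f$ can still be decreased is only a temporary obstacle for a minimization method. This suggests the following question: *for which matrices $M$ is every local minimizer of $f$ global, whatever $q$ may be?* The singularity found in [2] is the key, because a null vector of $F'$ can be a direction of negative curvature of $f$. The difficulty is to find one that respects the bounds.

Theorem 3 answers the question for nondegenerate matrices, that is, matrices with nonzero principal minors. The answer is the class of Lipschitzian $Q_0$-matrices. These are the matrices for which every feasible LCP is solvable and the solution set is a Lipschitz function of the feasible $q$, in the Hausdorff distance. Theorem 4 identifies, among all matrices, those for which the property holds throughout a neighborhood. Theorem 2 gives a sufficient condition for maps with concave components. All three results admit Jacobians with negative principal minors.

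Lipschitzian $Q_0$-matrices come from the stability theory of the LCP. We use their description by signs of principal pivotal transforms, which is due to [9,10,12]. A block decomposition of these matrices, akin to the one used below, appears in [10]. Our condition (U) is modeled on the sign reversal property of $N$-matrices [11]. To our knowledge, the connection with the local minimizers of (2) is new.

**Notation**

The norm is Euclidean, and $e_i$ is the $i$th unit vector. Stationary points and minimizers of $f$ are always relative to $\Omega$.

A vector $y$ is *unisigned* if $y\ge0$ or $y\le0$. It is a *reversing vector* of $M$ if $y_i(M^\top y)_i\le0$ for all $i$.

A $P$-matrix has positive principal minors or, equivalently, no nonzero reversing vector. This class is preserved by passing to principal submatrices and Schur complements and by adding nonnegative diagonal matrices. Every LCP with a $P$-matrix is solvable [3]. The empty matrix counts as a $P$-matrix, with determinant 1.

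The *columns* associated with $M$ are $u_i=e_i$ and $v_i=-Me_i$, and $(u_i,v_i)$ is the $i$th *pair*. Thus $M$ is nondegenerate if and only if every choice of one column from each pair is a basis.

The graph of $M$ has an arc $i\to j$ when $M_{ij}\neq0$. The matrix is *irreducible* if this graph has a single strong component. An index set $I$ is *closed* if $M_{ij}=0$ whenever $i\notin I$ and $j\in I$.

## 2 Local minimizers of the natural merit function

Given a stationary point $z=(x,w)$, we write
$$y=w-G(x),\qquad M=G'(x),\qquad R=\{i:\ x_iw_i>0\}.$$
Stationarity means that, for all $i$,
$$0\le w_i\perp y_i+x_i^2w_i\ge0,\qquad 0\le x_i\perp -(M^\top y)_i+x_iw_i^2\ge0. \tag{3}$$
Consequently,
$$y_i=-x_i^2w_i<0,\quad (M^\top y)_i=x_iw_i^2>0\qquad(i\in R), \tag{4}$$
$$y_i\ge0,\quad (M^\top y)_i\le0\qquad(i\notin R). \tag{5}$$
In particular, $y$ is a reversing vector of $M$.

We call $d=(\xi,\omega)$ an *escape direction* at $z$ if $\xi_R\neq0$, $z+td\in\Omega$ for small $t>0$, and $F'(z)d=0$. The last condition reads
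$$\omega=M\xi,\qquad x_i\omega_i+w_i\xi_i=0\quad(i=1,\dots,n). \tag{6}$$

**Lemma 1** *Suppose that the components of $G$ are concave on $\mathbb R^n_+$, and let $z$ be stationary.*

*(a) If $R=\emptyset$, then $z$ is a global minimizer, and either $z$ solves (1) or (1) is infeasible.*

*(b) If $z$ has an escape direction, and either $G$ is affine or $y\le0$, then $z$ is not a local minimizer.*

*Proof* (a) By (3), we have $y\ge0$, $M^\top y\le0$ and $y^\top w=y^\top Mx=0$. For $(x',w')\in\Omega$, concavity gives
$$y^\top(w'-G(x'))\ge-y^\top G(x)-y^\top M(x'-x)\ge-y^\top G(x)=\|y\|^2.$$
Hence $\|w'-G(x')\|^2\ge\|y\|^2=f(z)$, and both assertions follow.

(b) By (6), $(x_i+t\xi_i)(w_i+t\omega_i)=x_iw_i+t^2\xi_i\omega_i$. Therefore
$$f(z+td)=f(z)-t^2\Big(2\sum_{i\in R}w_i^2\xi_i^2+\sum_{i=1}^n y_i\,\xi^\top\nabla^2G_i(x)\xi\Big)+o(t^2).$$
The first sum is positive and the second is nonnegative. □

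If $x_i=w_i=0$, then $F'(z)$ has a zero row. For a nondegenerate LCP, every local minimizer that is not a solution has this trivial kind of singularity.

**Theorem 1** *Consider an LCP with nondegenerate $M$. If $z$ is stationary, $f(z)>0$ and $x+w>0$, then $z$ has an escape direction and is not a local minimizer.*

*Proof* By [2, Theorem 1], recalled in the Introduction, (6) has a solution $d\ne0$. Since $x+w>0$, (6) shows that $d$ vanishes wherever $z$ does. So $z+td\in\Omega$ for small $t$.

If $\xi_R=0$, then $\omega_R=0$, and $\sum_i(\omega_iu_i+\xi_iv_i)=0$ is a nontrivial relation involving at most one column from each pair. This contradicts nondegeneracy. Hence $d$ is an escape direction, and Lemma 1(b) applies. □

The hypothesis $x+w>0$ cannot be dropped. The LCP with
$$M=\begin{pmatrix}-1&1\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}-3\\1\end{pmatrix}$$
is feasible, but $x=w=(0,1)^\top$ is a strict local minimizer with $f=6$. Indeed, the derivatives in $x_1,w_1$ equal 4, those in $x_2,w_2$ vanish, and the Hessian in $(x_2,w_2)$ is $\left(\begin{smallmatrix}6&2\\2&4\end{smallmatrix}\right)$.

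The next lemma produces escape directions without that hypothesis.

**Lemma 2** *Let $z$ be stationary. Let $J\subset R$ be nonempty, and let $V$ be disjoint from $J$. If $V$ and $J\cup V$ are closed and $M_{VV}$ is a $P$-matrix, then $z$ has an escape direction.*

*Proof* Since $V$ is closed, $y_V$ is a reversing vector of $M_{VV}$, so $y_V=0$. Since $J\cup V$ is closed, it follows that $(M^\top y)_J=M_{JJ}^\top y_J$.

Put $A=M+\operatorname{diag}(\theta)$, where $\theta_i=w_i/x_i$ if $x_i>0$ and $\theta_i=0$ otherwise. By (4), $A_{JJ}^\top y_J=0$ and $y_J\ne0$. Choose $\xi_J\neq0$ with $A_{JJ}\xi_J=0$.

Let $V_1=\{i\in V:x_i>0\}$ and $V_2=\{i\in V:x_i=w_i=0\}$. Set $\xi_i=0$ outside $J\cup V_1\cup V_2$, and choose the remaining components so that
$$(A\xi)_{V_1}=0,\qquad 0\le\xi_{V_2}\perp(A\xi)_{V_2}\ge0.$$
This is possible because eliminating $\xi_{V_1}$ leaves an LCP with a $P$-matrix.

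Put $\omega=M\xi$. By closedness, $\omega$ vanishes outside $J\cup V$, and $(A\xi)_J=A_{JJ}\xi_J=0$. Hence (6) holds. Moreover, $\xi_i\ge0$ whenever $x_i=0$, and $\omega_i\ge0$ whenever $w_i=0$. □

We say that a matrix has *property* (U) if all its reversing vectors are unisigned.

**Lemma 3** *Let $M$ have property (U), let $J\neq\emptyset$, and let $V$ be the complement of $J$. Suppose that some $y$ satisfies*
$$y_J<0,\quad (M^\top y)_J>0,\quad y_V=0,\quad (M^\top y)_V\le0.$$
*Then $M_{JV}=0$ and $M_{VV}$ is a $P$-matrix.*

*Proof* Let $k\in V$, and let $y'$ be supported on $J$ and close to $y$. If $(M^\top y')_k<0$, then for small $\varepsilon>0$ the vector $y'+\varepsilon e_k$ is reversing and not unisigned. Thus $(M^\top y')_k\ge0\ge(M^\top y)_k$. The linear function $y'_J\mapsto\sum_{j\in J}M_{jk}y'_j$ therefore has a local minimum at $y_J$, so it is zero. This proves that $M_{JV}=0$.

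If $M_{VV}$ is not a $P$-matrix, it has a reversing vector $\eta$ with a positive component. Extend $\eta$ by zeros. For small $\varepsilon>0$, the vector $y+\varepsilon\eta$ is reversing for $M$ and not unisigned, a contradiction. □

**Theorem 2** *Suppose that the components of $G$ are concave on $\mathbb R^n_+$ and that $G'(x)$ has property (U) for all $x\ge0$. Then every stationary point with $x^\top w>0$ has an escape direction. Every local minimizer of $f$ is global, and it solves (1) if (1) is feasible.*

*Proof* Let $z$ be stationary with $R\ne\emptyset$. By (4) and (U), we have $y\le0$. By (5), $y$ vanishes on the complement $V$ of $R$. Lemma 3 shows that $V$ is closed and that $M_{VV}$ is a $P$-matrix. Lemma 2, with $J=R$, gives an escape direction. The other assertions follow from Lemma 1. □

We now look for a necessary and sufficient condition in the linear case. The set of $q$ for which the LCP is feasible is the cone $\mathcal C$ generated by all the columns. Its dual is
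$$\mathcal C^*=\{\rho:\ \rho\ge0,\ M^\top\rho\le0\}.$$

Let $M_{SS}$ be nonsingular. Let $B$ be the matrix whose $i$th column is $v_i$ for $i\in S$ and $u_i$ otherwise, and let $\bar B$ consist of the other columns. The *principal pivotal transform* (PPT) of $M$ on $S$ is $N=-B^{-1}\bar B$. For $I$ disjoint from $S$, the block $N_{II}$ is a Schur complement, so
$$\det N_{II}=\det M_{S\cup I,S\cup I}/\det M_{SS}. \tag{7}$$

The pairs of $N$ are the images under $B^{-1}$ of the pairs of $M$, up to exchanges within pairs. A set $I$ is closed exactly when its pairs span a space of dimension $|I|$. Also, $j$ is reachable from $i$ exactly when every closed set containing $j$ contains $i$. Hence reachability is the same in the graphs of $M$ and $N$.

Following [9,10], $M$ has *property* $(**)$ if, in every PPT of $M$ (including $M$), each row with a nonpositive diagonal entry is nonpositive. This property passes to PPTs and to principal submatrices. We quote the following result [9,10,12]:

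> A nondegenerate matrix has property $(**)$ if and only if it is a Lipschitzian $Q_0$-matrix.

A geometric form of $(**)$ will be convenient. Call $\rho$ a *fold* of $M$ at $i$ if

- $\rho$ is orthogonal to $n-1$ linearly independent columns, one from each pair other than the $i$th, and
- $\rho^\top u_i$ and $\rho^\top v_i$ are nonnegative and not both zero.

The folds at $i$ are the positive multiples of the vectors $B^{-\top}e_i$ for which $N_{ii}\le0$. Thus $(**)$ says that *every fold belongs to $\mathcal C^*$*.

**Lemma 4** *If $M$ has property $(**)$, so does $M+\Theta$ for every nonnegative diagonal matrix $\Theta$.*

*Proof* It suffices to take $\Theta=\tau e_ke_k^\top$ with $\tau>0$. This replaces $v_k$ by $v_k'=v_k-\tau u_k$. Let $\rho$ be a fold of $M+\Theta$ at $i$, and let $\mathcal B$ be its set of $n-1$ columns.

It is enough to prove that $\rho\in\mathcal C^*$, where $\mathcal C^*$ refers to $M$. Indeed, the remaining inequality $\rho^\top v_k'\ge0$ holds by definition if $i=k$ or $v'_k\in\mathcal B$, and $\rho^\top v_k'=\rho^\top v_k$ if $u_k\in\mathcal B$.

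If $i=k$ or $u_k\in\mathcal B$, then $\rho$ is a fold of $M$, and we are done. Assume that $v_k'\in\mathcal B$. Let $E$ be the plane orthogonal to $\mathcal B\setminus\{v'_k\}$, so that $\rho$ spans $E\cap(v'_k)^\perp$. Call a column *effective* if it is not orthogonal to $E$. Each of the pairs $(u_i,v_i)$ and $(u_k,v_k)$ contains an effective column.

If $\rho^\top u_k=0$, then $\rho^\top v_k=0$, and $\rho$ is again a fold of $M$. Otherwise, let $\sigma$ be the sign of $\rho^\top u_k$. Then $\rho$ lies in the cone
$$Q=\{p\in E:\ p^\top u_i\ge0,\ p^\top v_i\ge0,\ \sigma p^\top u_k\ge0,\ \sigma p^\top v_k\ge0\}.$$
No nonzero $p\in E$ is orthogonal to both $u_k$ and $v_k$, since it would be a multiple of $\rho$. In particular, $Q$ is pointed.

Let $p$ generate an extreme ray of $Q$. Then $p$ is orthogonal to an effective column of one of the two pairs. There are two cases.

*Case 1: $p$ is orthogonal to an effective column of pair $i$.* Then $\sigma p$ is a fold of $M$ at $k$, so $\sigma p\in\mathcal C^*$.

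*Case 2: it is not.* Then $p$ is a fold of $M$ at $i$, so $p\in\mathcal C^*$. As $p$ does not annihilate pair $k$, this forces $\sigma=1$.

In both cases $\sigma p\in\mathcal C^*$, and therefore $\sigma\rho\in\mathcal C^*$. Since $\rho$ has a positive product with a column of pair $i$, we conclude that $\sigma=1$. □

**Lemma 5** *Let $N$ have property $(**)$, and let $j\ne k$ satisfy*
$$N_{jj}<0,\qquad N_{kk}<0,\qquad N_{jj}N_{kk}-N_{jk}N_{kj}>0. \tag{8}$$
*Then $k$ is not reachable from $j$.*

*Proof* Let $P=\{j,k\}$, let $I$ be its complement, and let $D=\operatorname{diag}(t_i)_{i\in I}$ with small $t_i>0$. Add $D^{-1}$ to $N_{II}$ and pivot on $I$. By Lemma 4, the result has property $(**)$. Its block on $P$ is
$$C(t)=N_{PP}-N_{PI}D(\mathrm{Id}+N_{II}D)^{-1}N_{IP},$$
which satisfies (8) for small $t$. Thus $C_{jk}\le0$.

A further pivot on $k$ gives a row $j$ with diagonal entry $\det C/C_{kk}<0$ and with $k$th entry $C_{jk}/C_{kk}$. Thus $C_{jk}\ge0$ as well. The power series of $C_{jk}(t)$ is therefore zero.

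Suppose that $j\to i_1\to\dots\to i_l\to k$ is a shortest path, where $l\ge0$. No other ordering of $i_1,\dots,i_l$ gives a path from $j$ to $k$. Hence the coefficient of $t_{i_1}\cdots t_{i_l}$ in $C_{jk}(t)$ is $(-1)^lN_{ji_1}\cdots N_{i_lk}\neq0$, a contradiction. □

**Lemma 6** *Let $M$ have property $(**)$, and let $y$ be a reversing vector with support $T$. Put $A=M+\operatorname{diag}(\theta)$, where $\theta_i=-(M^\top y)_i/y_i$ on $T$ and $\theta_i=0$ elsewhere. Let $S\subset T$ be inclusion-maximal with $A_{SS}$ nonsingular, and let $N$ be the PPT of $A$ on $S$. Then $\det N_{II}=0$ for every nonempty $I\subset T\setminus S$, and*
$$y=\sum_{j\in T\setminus S}y_j\rho^j\qquad\text{with }\rho^j\in\mathcal C^*. \tag{9}$$

*Proof* The first assertion follows from (7) and the maximality of $S$.

Let $B$ be the basis defining $N$, and put $\rho^j=B^{-\top}e_j$. The $j$th component of $B^\top y$ is $-(A^\top y)_j=0$ if $j\in S$, and is $y_j$ otherwise. This gives the sum in (9).

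For $j\in T\setminus S$ we have $N_{jj}=0$, so $\rho^j$ is a fold of $A$. Since $\theta\ge0$, Lemma 4 yields $\rho^j\ge0$ and $M^\top\rho^j\le A^\top\rho^j\le0$. □

**Lemma 7** *A nondegenerate irreducible matrix with property $(**)$ has property (U).*

*Proof* We show that every reversing vector $y\ne0$ lies in $\mathcal C^*$ or in $-\mathcal C^*$. The hypotheses and this conclusion are unchanged if $M$ is replaced by a PPT and $y$ by $B^\top y$. After pivoting on $\{i:y_i\ne0,\ (M^\top y)_i=0\}$, we may assume that $\theta_i>0$ for all $i\in T$ in Lemma 6.

Suppose that $T\setminus S$ contains two indices $j,k$. Then $N_{jj}=N_{kk}=N_{jk}N_{kj}=0$. Decrease $\theta_j$ and $\theta_k$ by a small $\varepsilon>0$. The only effect on $N$ is that $N_{jj}$ and $N_{kk}$ become $-\varepsilon$. The new matrix is irreducible, satisfies (8), and has property $(**)$ by Lemma 4. This contradicts Lemma 5. Hence (9) has a single term. □

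**Theorem 3** *For a nondegenerate matrix $M$, the following statements about the LCP are equivalent.*

*(i) For every $q$, every local minimizer of $f$ is global.*

*(ii) For every feasible $q$, every local minimizer of $f$ is a solution.*

*(iii) For every $q$, every stationary point with $x^\top w>0$ has an escape direction.*

*(iv) $M$ has property $(**)$, that is, $M$ is a Lipschitzian $Q_0$-matrix.*

*Proof* By Lemma 1, (iii) implies (i) and (ii).

*(iv) implies (iii).* Let $J_1,\dots,J_m$ be the strong components of the graph of $M$ whose diagonal blocks are not $P$-matrices, and let $J_*$ be their union. Principal minors factor over strong components. Hence the principal submatrix on the complement of $J_*$ is a $P$-matrix.

We first show that no $J_l$ is reachable from another. In each of two such components, choose a minimal index set with a negative principal minor. Write these sets as $S'\cup\{j\}$ and $S''\cup\{k\}$, with $j\notin S'$ and $k\notin S''$. The minors on $S'$ and $S''$ are positive. By (7), the PPT on $S'\cup S''$ satisfies (8), and Lemma 5 proves the claim.

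Let $V$ be the set of indices outside $J_*$ that are not reachable from $J_*$. It is closed, and $M_{VV}$ is a $P$-matrix. Each $J_l\cup V$ is closed too. Indeed, if $i\notin V$ has an arc into $J_l$, then $i$ belongs to or is reachable from some $J_{l'}$. The claim forces $l'=l$, and so $i\in J_l$.

Now let $z$ be stationary with $R\neq\emptyset$. Apply Lemma 6 to $y$. The principal submatrix of $A$ on $T\setminus J_*$ is a $P$-matrix, so we may choose $S\supset T\setminus J_*$. Since $y$ has a negative component and every $\rho^j$ is nonnegative, (9) shows that $y_j<0$ for some $j\in J_*$. Let $J=J_l$ be the component containing $j$.

As $V$ and $J\cup V$ are closed, we have $y_V=0$ and $(M^\top y)_J=M_{JJ}^\top y_J$. By Lemma 7, $M_{JJ}$ has property (U), so $y_J\le0$. By (4) and (5), Lemma 3 applies to $M_{JJ}$ and gives $M_{J\cap R,\,J\setminus R}=0$. Irreducibility then forces $J\subset R$. Lemma 2 provides the escape direction.

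*Each of (i) and (ii) implies (iv).* Suppose that there are a fold $\rho$ at $i$, with $\|\rho\|=1$, and a column $c$ with $\rho^\top c<0$. Let $b_j$, $j\ne i$, be the columns that define the fold. They form a basis of $\rho^\perp$. By nondegeneracy, $\rho^\top u_i>0$ and $\rho^\top v_i>0$.

Put
$$\pi(z)=w-Mx=\sum_j(w_ju_j+x_jv_j),\qquad\Gamma=\{z\in\Omega:x^\top w=0\}.$$
Let $z^0\in\Gamma$ have coefficient 1 on each $b_j$ and 0 on the other columns. Put $q^0=\pi(z^0)$ and $\mathcal N=\{z\in\Omega:\|z-z^0\|\le1/2\}$. For fixed $t>0$, let $q^t=q^0-t\rho$ and
$$g(z)=\|\pi(z)-q^t\|^2=\|\pi(z)-q^0\|^2+2t\rho^\top\pi(z)+t^2. \tag{10}$$
On $\Gamma\cap\mathcal N$, the coefficients of the partners of the $b_j$ vanish, so
$$\rho^\top\pi(z)=w_i\,\rho^\top u_i+x_i\,\rho^\top v_i\ge0.$$
Hence $g\ge t^2$ on $\Gamma\cap\mathcal N$. Equality requires $x_i=w_i=0$ and $\pi(z)=q^0$, that is, $z=z^0$.

For $s>0$, let $f_s$ be the merit function of the LCP with $q=sq^t$. Then
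$$s^{-2}f_s(sz)=g(z)+s^2\sum_j(x_jw_j)^2. \tag{11}$$
Let $z^s$ minimize (11) over $\mathcal N$. The minimum is at most $t^2$. Thus every limit point of $z^s$, as $s\to\infty$, lies in $\Gamma\cap\mathcal N$ and satisfies $g\le t^2$. It follows that
$$z^s\to z^0,\qquad s^{-2}f_s(sz^s)\to t^2.$$
For large $s$, the point $sz^s$ is therefore a local minimizer of $f_s$ over $\Omega$ with positive value.

The vector $q^t-tc/|\rho^\top c|$ lies in $\rho^\perp$ and tends to $q^0$ as $t\to0$. For small $t$ it is a positive combination of the $b_j$. Then $sq^t\in\mathcal C$, and (ii) fails.

Finally, let $z^c\in\Gamma$ be the unit vector corresponding to the column $c$. By (10), $g(z^c)<t^2$ for large $t$. For such $t$ and large $s$, we have $f_s(sz^c)<f_s(sz^s)$, and (i) fails. □

**Remark.** If every $q$ is feasible, then $\mathcal C^*=\{0\}$. In that case $(**)$ says that all PPTs have positive diagonals, which means that $M$ is a $P$-matrix. For instance, every nondegenerate strictly copositive matrix that is not a $P$-matrix has, for some $q$, a local minimizer that is not a solution.

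If the property is required to survive small errors in $M$, nondegeneracy need not be assumed.

**Theorem 4** *For an arbitrary $M\in\mathbb R^{n\times n}$, the following are equivalent.*

*(a) For every matrix in some neighborhood of $M$ and every $q$, all local minimizers of $f$ are global.*

*(b) Every nonzero reversing vector $y$ of $M$ satisfies $y-M^\top y>0$ or $y-M^\top y<0$.*

*Proof* A limit of unit reversing vectors of matrices tending to $M$ is a reversing vector of $M$. By compactness, (b) is therefore an open condition. For a reversing vector, $y_i$ and $-(M^\top y)_i$ never have opposite signs, so (b) implies (U). By Theorem 2, (b) implies (a).

Suppose that $y\ne0$ is a reversing vector violating (b). Then $y-M^\top y\ne0$, and there is $\sigma\in\{-1,1\}^n$, containing both signs, such that $\sigma_iy_i\ge0\ge\sigma_i(M^\top y)_i$ for all $i$. For $\varepsilon>0$, put
$$y'=y+\varepsilon\sigma,\qquad r=M^\top y-\varepsilon\sigma,\qquad M'=M+\frac{y'(r-M^\top y')^\top}{\|y'\|^2}.$$
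Then $M'\to M$ as $\varepsilon\to0$, and $y'$ is not unisigned. Moreover, $y_i'(M'^\top y')_i=y'_ir_i<0$ for all $i$.

These strict inequalities survive a further small perturbation that makes $M'$ nondegenerate with no zero entries. The resulting matrix is irreducible and violates (U). By Lemma 7 and Theorem 3, (a) fails. □

Let us apply these results to a nonconvex program. Let $n\ge2$, and let $L$ be symmetric and irreducible with nonpositive off-diagonal entries, such as a discrete Laplacian. Its two smallest eigenvalues satisfy $\lambda_1<\lambda_2$, and $\lambda_1$ has an eigenvector $p>0$. The KKT conditions of the obstacle problem
$$\text{Minimize }\ \tfrac12x^\top Lx+q^\top x-\sum_i\int_0^{x_i}\varphi_i(s)\,ds\quad\text{subject to }x\ge0$$
have the form (1), with $G_i(x)=(Lx+q)_i-\varphi_i(x_i)$.

**Corollary 1** *If each $\varphi_i$ is $C^2$ and convex, with $\varphi_i'<\lambda_2$ on $\mathbb R_+$, then the conclusions of Theorem 2 hold. For the LCP with $M=L-\lambda\,\mathrm{Id}$:*

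*(a) All stationary points are solutions for all feasible $q$ if and only if $\lambda\le\lambda_1$.*

*(b) All local minimizers are solutions for all feasible $q$ if $\lambda<\lambda_2$. This fails for all but finitely many $\lambda>\lambda_2$.*

*Proof* The components of $G$ are concave. The matrix $M=G'(x)$ is symmetric with nonpositive off-diagonal entries, and its second smallest eigenvalue is positive. We verify (U) by the classical nodal domain argument.

Suppose that a reversing vector $y$ has nonzero positive and negative parts $y^+,y^-$. Put
$$\alpha=(y^+)^\top My^+,\qquad\beta=(y^-)^\top My^-,\qquad\gamma=(y^+)^\top My^-\le0.$$
Summing $y_i(My)_i\le0$ over the support of each part gives $\alpha\le\gamma$ and $\beta\le\gamma$. So $M$ is negative semidefinite on the plane spanned by $y^+$ and $y^-$, a contradiction. Theorem 2 now gives the first assertion and the first half of (b).

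If $\lambda\le\lambda_1$, then $y^\top My\ge0$. Hence (4) and (5) force $R=\emptyset$, and Lemma 1(a) applies. This is the monotone case of [2].

If $\lambda>\lambda_1$, choose $x,w>0$ with $x_i^2w_i=p_i$ and $x_iw_i^2=(\lambda-\lambda_1)p_i$, and put $q=w-Mx+p$. This LCP is feasible, and (3) holds with $y=-p$. This proves (a).

If $\lambda>\lambda_2$, an eigenvector for $\lambda_2$ is a reversing vector of $M$. It is orthogonal to $p$, so it is not unisigned. Since $M$ is nondegenerate for all but finitely many $\lambda$, Lemma 7 and Theorem 3 complete the proof. □

Convexity together with a derivative bound below $\lambda_2$ is the type of hypothesis introduced by Ambrosetti and Prodi [1] for semilinear equations.

## 3 Conclusions

For a nondegenerate LCP, a local minimizer of the natural merit function can fail to be a solution only if both variables of some pair vanish (Theorem 1). Among nondegenerate matrices, all local minimizers are global for every $q$ exactly in the Lipschitzian $Q_0$ class (Theorem 3). Property (U) is sufficient for maps with concave components (Theorem 2). A strict form of it characterizes the matrices for which the conclusion is stable under perturbation (Theorem 4). We have not classified the degenerate matrices that violate (U).

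These results have an algorithmic use. At a stationary point, an escape direction can be sought by solving at most $2|R|$ linear feasibility problems. Each consists of (6), the sign conditions at the active bounds, and one normalization $\xi_i=\pm1$ with $i\in R$.

For an LCP, $f$ has finitely many stationary values, because its restriction to the span of each face of $\Omega$ is a polynomial. Suppose that $M$ has property (U), or is nondegenerate with property $(**)$. Suppose also that a bound-constrained solver returns an exact stationary point no worse than its starting point. Then, after finitely many restarts along escape directions, the solver either finds a solution or proves that the problem is infeasible.
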